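# Detecting relevant deviations from white noise for Gaussian time series with arbitrary dependence under the null

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing tests of the hypothesis that all autocovariances of a time series are at most $\Delta$ in absolute value rely on mixing and smoothness conditions which this hypothesis does not imply. We show that for centered Gaussian series these conditions can be removed from the null altogether, and we determine the cost. The level must hold for every covariance matrix in the null, while power is required against locally stationary series with summable covariances. For violations at lags up to $n/2$, the minimax separation rate is $\sqrt{\log\log n/\log n}$.

If the series is standard white noise plus an independent model error, and lag zero is included in the hypothesis, the rate is $\exp\{-(1+o(1))\sqrt{(s/2)\log n}\}$, where $s$ is the smoothness in time. Against stationary alternatives of this form it is $n^{-1/(4m-2)}$. Here $m$ is the first degree for which the Hermite polynomial has a zero at or above the normal $(1-\alpha)$-quantile, and $\alpha<1/2$ is the level. The exponent of the minimax rate thus depends on the significance level: it is $1/10$ at 5% and $1/14$ at 1%.

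## 1 Introduction

Whether a series is white noise is among the first questions of time series analysis, both for raw data and for the residuals of a fitted model. Since no model is exactly right (Box, 1976), exact whiteness is rarely credible. This has led to relevant hypotheses, which tolerate small deviations; see Bücher et al. (2023). Our starting point is Bastian (2024), who tests

$$H_0(\Delta):\ \sup_{h\ge1,\ t\in[0,1]}|\gamma(h,t)|\le\Delta \tag{1.1}$$

for the local autocovariances $\gamma(h,t)$ of a non-stationary series. He proposes a block bootstrap for polynomially $\beta$-mixing data whose autocovariances have Lipschitz second derivatives in $t$. He also uses the smallest non-rejected $\Delta$ as a measure of the distance from white noise. Later work on supremum-type statistics has developed self-normalization (Bastian, 2026), extreme value theory (Heinrichs, 2026) and inference under certain forms of long memory (Zhai et al., 2026). All of these results restrict the dependence under the null.

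For a relevant hypothesis such restrictions matter. Exact Gaussian white noise is independent, so the classical null supplies its own mixing condition. A series satisfying (1.1) need not be mixing, and its covariances need not vary smoothly. Having admitted that the model is wrong, one is left assuming that it is wrong in a very regular way. We ask whether (1.1) can be tested as it stands, and how accurately.

Earlier results suggest pessimism. Unrestricted nuisance parameters often make inference impossible (Bahadur and Savage, 1956; Pötscher, 2002), and a constant correlation cannot be learned from one Gaussian sample with unknown mean (Hennig, 2024). Efron (2007) and Azriel and Schwartzman (2015) show that correlation randomly widens or narrows the empirical distribution of normal variables.

The obstacle is visible in the model $X_j=\varepsilon_j+\langle v_j,g\rangle$, where $\varepsilon_j$, $v_j$ and $g$ are independent and Gaussian. Given the loadings $v_j$, this is a strongly dependent Gaussian series. Given $g$, it is an independent Gaussian series with different variances. No test can tell these two readings apart.

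**Our Contributions:** For centered Gaussian series we construct lower confidence bounds for the distance from white noise that are valid for every covariance matrix. We prove that the associated tests are rate optimal against the following alternatives with summable covariances.

1. For (1.1) and locally stationary alternatives with a violation at some lag up to $n/2$, the minimax separation is $\sqrt{\log\log n/\log n}$. It remains logarithmic for rapidly mixing alternatives with a violation at lag one (Theorem 2.1).
2. If the noise level is known and lag zero is included, the separation against stationary alternatives is polynomial. Its exponent jumps whenever the normal $(1-\alpha)$-quantile crosses the largest zero of a Hermite polynomial (Theorem 2.3).
3. In the same setting, the separation against $s$-smooth locally stationary alternatives is $\exp\{-(1+o(1))\sqrt{(s/2)\log n}\}$ (Theorem 2.4).

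The cost of tolerance has been studied for independent data by Canonne et al. (2022) and Kania et al. (2025), among others. In standard minimax testing problems the level enters only through factors of $\log(1/\alpha)$; see Kim (2026). We are not aware of an earlier testing problem in which the exponent of $n$ depends on a fixed level in the way found here.

The main tool is a dimension-free quantile bound for the sample variance of an arbitrary Gaussian vector (Theorem 4.1). It combines the anti-concentration inequality of Carbery and Wright (2001) with a Jensen-type inequality for Hermite zeros. The use of Ehrhard's inequality to write a convex functional as a convex function of one normal variable is known from Kwapień (1994) and Paouris and Valettas (2018). Our sign-change argument is in the spirit of van Zwet (1964). The lower bounds borrow moment matching by quadrature (see Wu and Yang, 2020) and the smoothing of lattice Gaussians (Micciancio and Regev, 2007).

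**Additional Notations.** We write $\lambda=\log n$ and $\bar\Phi=1-\Phi$, and $Z$ is a standard normal variable. The monic Hermite polynomial of degree $m$ for the law of $Z$ is $H_m$, and $x_m$ is its largest zero. Thus $x_1=0$, $x_2=1$ and $x_3=\sqrt3$. Moreover $x_m\le2\sqrt m$ and $x_m/(2\sqrt m)\to1$ (Szegő, 1975, Section 6.32). The $L^p$ norm of a random variable is $\|\cdot\|_p$. Constants in $\lesssim$ depend only on fixed parameters. "With high probability" means with probability $1-o(1)$, uniformly over the class considered.

## 2 Gaussian Time Series

We observe $X=(X_1,\dots,X_n)\sim N(0,\Sigma)$, where $\Sigma$ is an unknown positive semidefinite matrix. Define

$$d_\infty=\max_{i\ne j}|\Sigma_{ij}|,\qquad D_\infty=\max_{i,j}|\Sigma_{ij}-\mathbf 1\{i=j\}| .$$

The first quantity is the one in (1.1). The second includes lag zero and measures the distance from standard white noise.

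Fix $\Delta>0$ and $\alpha\in(0,1/2)$. A test of $d_\infty\le\Delta$, or of $D_\infty\le\Delta$, has *level* $\alpha$ if it rejects with probability at most $\alpha$ for every $\Sigma$ satisfying that inequality. A sequence of tests *detects* a class of alternatives if its minimal power over the class tends to one.

### 2.1 Assumptions

The following conditions are imposed on alternatives only. Fix $s>0$ and $M\ge2+6\Delta$. Let $\|f\|_{C^s}$ be the maximum of the sup norms of $f,\dots,f^{(\lceil s\rceil-1)}$ and of the Hölder constant of order $s-\lceil s\rceil+1$ of the last of these.

**(S)** $\max_i\sum_j|\Sigma_{ij}|\le M$.

**(LS)** There are functions $\gamma(h,\cdot)$ on $[0,1]$ with $\|\gamma(h,\cdot)\|_{C^s}\le M$ and $|\Sigma_{j,j+h}-\gamma(h,j/n)|\le Mn^{-1/4}$ for all $h\ge0$ and $j\le n-h$.

**(N)** $\Sigma-I_n$ is positive semidefinite.

The smoothness used by Bastian (2024) corresponds to $s=3$. Condition (N) says that $X_j=\varepsilon_j+S_j$, with standard white noise $\varepsilon$ and an independent Gaussian model error $S$. Under (N) we have $D_\infty=\max_j\Sigma_{jj}-1$, the largest variance of the model error.

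We consider three classes of alternatives:

$$\begin{aligned}
\mathcal A_1(\rho)&=\{\Sigma:\ \text{(S), (LS)},\ |\Sigma_{j,j+h}|\ge\Delta+\rho\text{ for some }j\text{ and some }1\le h\le n/2\},\\
\mathcal A_2(\rho)&=\{\Sigma:\ \text{(S), (N)},\ \Sigma\text{ Toeplitz},\ D_\infty\ge\Delta+\rho\},\\
\mathcal A_3(\rho)&=\{\Sigma:\ \text{(S), (N), (LS)},\ D_\infty\ge\Delta+\rho\}.
\end{aligned}$$

### 2.2 A test based on order statistics

Each of our tests rejects only if the data pass a check that regular series pass with high probability. If a given $\Sigma$ passes with probability at most $\alpha$, the level is automatic. Otherwise we show that passing forces the sample covariances to be reliable.

Let $r_n=\sqrt{\log\lambda/\lambda}$, $L=\lceil\lambda^{2/(s\wedge1)}\rceil$ and $A=6LM\lambda^2$. For each $1\le h\le n/2$, split $\{1,\dots,n-h\}$ into $L$ intervals whose lengths differ by at most one. A *cell* is a pair $(h,I)$, where $I$ is one of these intervals. For each cell put

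$$Y_j^\pm=X_j\pm X_{j+h},\qquad Q^\pm=\frac1{|I|}\sum_{j\in I}(Y_j^\pm)^2,\qquad \hat\gamma(h,I)=\frac{Q^+-Q^-}4 .$$

Call the cell *active* if $|\hat\gamma(h,I)|>\lambda^{-2}$. Let $\mathcal C$ be the event that all of the following hold.

- **(C1)** $\max_j|X_j|\le2\sqrt{M\lambda}$.
- **(C2)** At most $A$ cells are active.
- **(C3)** In each active cell and for both signs, the $k$-th and the $2k$-th largest of $(|Y_j^\pm|)_{j\in I}$ are within distance $1$ of $\sqrt{Q^\pm\log|I|}$, where $k=\lceil|I|^{1/2}\rceil$.

For a constant $K$ define

$$\hat\Delta=\mathbf 1_{\mathcal C}\,\min\Big\{M,\ \big(\max_{(h,I)}|\hat\gamma(h,I)|-Kr_n\big)_+\Big\}.$$

**Theorem 2.1.** *There are constants $K,n_0$, depending only on $\alpha,s,M$, and a constant $c>0$ such that the following hold.*

*(i) For $n\ge n_0$ and every $\Sigma$, we have $\mathbb P(\hat\Delta>d_\infty)\le\alpha$.*

*(ii) The test rejecting when $\hat\Delta>\Delta$ detects $\mathcal A_1(2Kr_n)$.*

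*(iii) Every sequence of level $\alpha$ tests of $d_\infty\le\Delta$ has minimal power at most $\alpha+o(1)$ over $\mathcal A_1(cr_n)$.*

*(iv) For every $a\ge2$ there is $b>0$ such that the conclusion of (iii) holds over those members of $\mathcal A_1((\log n)^{-b})$ which satisfy (N), have their violation at lag one, and obey $|\Sigma_{j,j+h}|\le h^{-a}$ for $h\ge2$.*

**Remark 2.2.**

1) The alternatives in (iv) have $\beta$-mixing coefficients $O(k^{1-a})$, by the Frobenius norm bound on the total variation distance of Devroye et al. (2018). So logarithmic rates persist for the kind of alternative studied by Bastian (2024). For this smaller class we do not determine the exact power of the logarithm.

2) Some distributional assumption is necessary. The equal mixture of two Gaussian MA(1) laws with opposite lag-one covariances is uncorrelated. A test of level $\alpha$ over all uncorrelated laws therefore has power at most $2\alpha$ against either component.

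### 2.3 Tests based on higher moments for a known noise level

For a set $I$ of $N$ indices, let $\hat\nu_0=1$ and

$$\hat\nu_l=\frac1N\sum_{j\in I}\frac{X_j^{2l}}{(2l-1)!!},\qquad Q=\hat\nu_1,\qquad C_k=\sum_{l=0}^k\binom kl\hat\nu_l\,(-Q)^{k-l}. \tag{2.1}$$

The statistic $\hat\nu_l$ is unbiased for $\nu_l=N^{-1}\sum_{j\in I}\Sigma_{jj}^l$. The $C_k$ measure non-normality of the empirical distribution. For example, $3C_2$ is its fourth cumulant, computed with mean zero.

For $m\ge2$ and $\eta>0$ put

$$d=2m-1,\qquad\kappa=(c_0\alpha/d)^{2d},\qquad \mathcal M(I)=\{|C_k|\le\kappa\eta^k\text{ for }2\le k\le d\}, \tag{2.2}$$

where $c_0$ is the universal constant of Theorem 4.1. For stationary alternatives we take $I=\{1,\dots,n\}$ and

$$m=m(\alpha):=\min\{m:\ \bar\Phi(x_m)\le\alpha\},\qquad \hat D=\mathbf 1_{\mathcal M(I)}\,(Q-1-\eta)_+ .$$

**Theorem 2.3.** *(i) For all $n$, all $\eta>0$ and every $\Sigma$, we have $\mathbb P(\hat D>D_\infty)\le\alpha$.*

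*(ii) Let $0<\rho_n\to0$. Level $\alpha$ tests of $D_\infty\le\Delta$ that detect $\mathcal A_2(\rho_n)$ exist if and only if*

$$\rho_n\,n^{1/(4m(\alpha)-2)}\to\infty .$$

*In that case one may take $\eta=\rho_n/2$ and reject when $\hat D>\Delta$.*

At the customary levels the rates are as follows.

| $\alpha$ | 0.2 | 0.1, 0.05 | 0.025, 0.01 | 0.005 | 0.001 |
|---|---|---|---|---|---|
| $m(\alpha)$ | 2 | 3 | 4 | 5 | 6 |
| rate | $n^{-1/6}$ | $n^{-1/10}$ | $n^{-1/14}$ | $n^{-1/18}$ | $n^{-1/22}$ |

For locally stationary alternatives many time points must be examined. Each receives a small share of the level, so $m$ has to grow. Given $c>0$, put

$$\rho_n=e^{-c\sqrt\lambda},\quad \eta=\frac{\rho_n}2,\quad m=\Big\lceil\sqrt{\frac\lambda{8s}}\Big\rceil,\quad N=\lceil ne^{-\lambda^{2/3}}\rceil,\quad L=\lceil(m^5/\eta)^{1/s}\rceil. \tag{2.3}$$

For $t\in(0,1]$, let $I(t)$ be a set of $N$ consecutive indices containing $\lceil nt\rceil$, and let $Q(t)$ be the corresponding $Q$. Split $(0,1]$ into $L$ equal pieces. On each piece let $\Pi Q$ be the polynomial of degree less than $\lceil s\rceil$ that interpolates $Q$ at $\lceil s\rceil$ equally spaced points.

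Let $\mathcal C'$ be the event that $\mathcal M(I(t))$ holds and $|Q(t)-\Pi Q(t)|\le\eta m^{-4}$ for all $t\in\{1/n,\dots,1\}$. Define

$$\tilde D=\mathbf 1_{\mathcal C'}\,\big(\max_jQ(j/n)-1-\eta\big)_+ .$$

**Theorem 2.4.** *Let $\rho_n=\exp(-c\sqrt{\log n})$.*

*(i) If $0<c<\sqrt{s/2}$, then $\mathbb P(\tilde D>D_\infty)\le\alpha$ for every $\Sigma$ and all $n\ge n_0(\alpha,s,c)$. The test rejecting when $\tilde D>\Delta$ detects $\mathcal A_3(\rho_n)$.*

*(ii) If $c>\sqrt{s/2}$, every sequence of level $\alpha$ tests of $D_\infty\le\Delta$ has minimal power at most $\alpha+o(1)$ over $\mathcal A_3(\rho_n)$.*

**Remark 2.5.**

1) The null matrices in the lower bounds of Theorems 2.3 and 2.4 satisfy (N). The rates are therefore unchanged if (N) is also assumed under the null.

2) The procedures serve to identify the optimal rates. Their constants have not been tuned for use at moderate sample sizes.

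## 3 Proofs

### 3.1 Preliminaries

Let $P$ be a polynomial of degree at most $k$ in a Gaussian vector. We use three known facts.

**(P1)** (Carbery and Wright, 2001, Theorem 8.) There is a universal $K_0\ge1$ such that $\mathbb P(|P|\le t)\ge a>0$ implies $\|P\|_p\le(K_0kp/a)^kt$ for all $p\ge1$.

**(P2)** (Hypercontractivity; see Janson, 1997.) $\|P\|_p\le p^{k/2}\|P\|_2$ for $p\ge2$. For $k=2$ this gives $\mathbb P(|P|>y\|P\|_2)\le e^{2-y/e}$.

**(P3)** (Gebelein's inequality; see Janson, 1997.) If $U,V$ are jointly normal, then $|\mathrm{corr}(f(U),g(V))|\le|\mathrm{corr}(U,V)|$ for square integrable $f(U)$ and $g(V)$.

Most of the lower bounds use the following reduction.

**(R)** Let $\Sigma_0$ and $\Sigma_1$ be random matrices lying with high probability in the null and in the alternative, respectively. If the two Gaussian mixtures are at total variation distance $o(1)$, then level $\alpha$ tests have minimal power at most $\alpha+o(1)$.

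Indeed, the average rejection probability is at most $\alpha+o(1)$ under the first mixture, and hence under the second.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/3,2/3]$. Given $L$, put $\psi_i(t)=\psi(3Lt-i+1)$ for $1\le i\le L$. These functions have disjoint supports in $[0,1/3]$, and $\|\psi_i\|_{C^s}+\|\psi_i^2\|_{C^s}\lesssim L^s$. For independent $g_i\sim N(0,I_k)$ write

$$G_j=\sum_i\psi_i(j/n)g_i,\qquad c_{jj'}=\sum_i\psi_i(j/n)\psi_i(j'/n)\in[0,1].$$

The numbers $k$ and $L$ are chosen afresh in each lower bound. Random elements are independent unless stated otherwise. We also use $\mathbb P(\chi_k^2>2k)\le e^{-k/7}$.

### 3.2 Proof of Theorem 2.1

**Proof of (i).** We may assume $d_\infty\le M$ and $\mathbb P(\mathcal C)>\alpha$.

*Large variances.* Let $B=\{j:\Sigma_{jj}>100M\}$. Correlations within $B$ are at most $1/2$. By (C1) and Slepian's inequality,

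$$\alpha<\mathbb P\Big(\max_{j\in B}(Z_0+Z_j)/\sqrt2\le\sqrt\lambda/5\Big)$$

for independent standard normal $Z_j$. If $|B|\ge n^{1/4}$, this maximum is at least $(1/2-o(1))\sqrt\lambda$ with high probability. Hence $|B|<n^{1/4}$ for $n\ge n_0$.

Call a cell *heavy* if $\mathbb P(\mathcal C\cap\{\text{the cell is active}\})>\alpha/2$, and *light* otherwise. By (C2) these probabilities sum to at most $A$, so there are at most $2A/\alpha$ heavy cells.

*Light cells.* Here $\mathbb P(|\hat\gamma|\le\lambda^{-2})\ge\alpha/2$, so $\|\hat\gamma\|_2\lesssim\lambda^{-2}$ by (P1). By (P2), $\mathbb P(|\hat\gamma|>r_n)\lesssim\exp(-c'\lambda^{3/2})$ for some $c'>0$. There are at most $nL$ cells. For $n\ge n_0$, all light cells therefore satisfy $|\hat\gamma|\le r_n$ outside an event of probability $\alpha/2$.

*Heavy cells.* Fix a heavy cell and a sign, and put $a=\sqrt{\log|I|}$. Discard the indices $j$ with $j\in B$ or $j+h\in B$, of which there are at most $k$. Let $aR$ be the $k$-th largest of the remaining $|Y_j|$. It lies between the two order statistics in (C3). Hence $|\sqrt Q-R|\le1/a$ whenever $\mathcal C$ holds and the cell is active.

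The remaining $Y_j$ have variance at most $400M$, so $\mu:=\mathbb ER\lesssim1$. Order statistics are $1$-Lipschitz in the sup norm, so Gaussian concentration gives

$$\mathbb P\big(|R-\mu|>20\sqrt M\,y/a\big)\le2e^{-y^2/2}.$$

Thus, for $1\le y\le\sqrt\lambda$ and outside an event of probability $2e^{-y^2/2}$,

$$|Q-\mu^2|\lesssim y/\sqrt\lambda\quad\text{whenever $\mathcal C$ holds and the cell is active}. \tag{3.1}$$

First choose $y$ with $2e^{-y^2/2}=\alpha/4$. Then $|Q-\mu^2|\lesssim\lambda^{-1/2}$ with probability at least $\alpha/4$. By (P1), $|\mathbb EQ-\mu^2|\lesssim\lambda^{-1/2}$.

Next choose $y^2=2\log(16A/\alpha^2)\lesssim\log\lambda$, and take a union bound in (3.1) over heavy cells and signs. Outside an event of probability $\alpha/2$, on $\mathcal C$ every active heavy cell satisfies $|\hat\gamma-\mathbb E\hat\gamma|\le Kr_n$, for a suitable $K\ge1$.

Since $|\mathbb E\hat\gamma|\le d_\infty$, and inactive cells have $|\hat\gamma|\le r_n$, part (i) follows.

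**Proof of (ii).** Let $\Sigma$ satisfy (S) and (LS). Condition (C1) holds with high probability by a union bound.

In each cell, the covariance matrix of $Y^\pm$ has absolute row sums at most $4M$. So $\mathrm{Var}\,Q^\pm\le32M^2/|I|$. By (P2), with high probability $|Q^\pm-\mathbb EQ^\pm|\le n^{-1/3}$ in all cells.

Every active cell then belongs to the deterministic set $\{|\mathbb E\hat\gamma|>\lambda^{-2}/2\}$. Since $|I|\ge n/(3L)$, condition (S) gives $\sum_{(h,I)}|\mathbb E\hat\gamma|\le3LM$. This set therefore has at most $A$ elements, which proves (C2).

Fix one of these cells and a sign. Let $a=\sqrt{\log|I|}$, $u=1/(4\sqrt M)$, $\sigma^2=\mathbb EQ$ and $\sigma_j^2=\mathrm{Var}\,Y_j\le4M$. By (LS), $\sigma_j^2=\sigma^2+O(\lambda^{-2})$. So $\sigma_j$ and $\sqrt Q$ both equal $\sigma+O(1/\lambda)$.

The expected number of $j$ with $|Y_j|>\sigma_j(a+u)$ is at most $2ke^{-ua}$. Outside an event of probability $2e^{-ua}$, the $k$-th largest value is therefore at most $a\sqrt Q+1/2+o(1)$.

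The lower bound in (C3) is trivial if $\sigma a\le1/2$. Otherwise $\sigma_j^2\gtrsim1/\lambda$, so the correlation matrix of $Y$ has absolute row sums $O(\lambda)$. The number of $j$ with $|Y_j|>\sigma_j(a-u)$ has mean at least $4k$ for large $n$. By (P3), its variance is at most $O(\lambda)$ times its mean. It is thus at least $2k$ outside an event of probability $O(\lambda/k)$. In that case the $2k$-th largest value is at least $a\sqrt Q-1/2-o(1)$.

Since $A$ is bounded by a power of $\lambda$, a union bound gives (C3). Finally, for $\Sigma\in\mathcal A_1(2Kr_n)$, the cell containing the violation has $|\hat\gamma|\ge\Delta+2Kr_n-O(\lambda^{-2})$. So $\hat\Delta>\Delta$ with high probability.

**Proof of (iii).** Let $h=\lfloor n/2\rfloor$, $k=\lceil20\lambda\rceil$ and $L=\lceil\lambda^{1/(4s)}\rceil$. Let $(g',G')$ be a copy of $(g,G)$, and let $\xi_1,\dots,\xi_h\sim N(0,I_k/k)$.

Let $S$ be centered Gaussian with covariance $\Delta$ at lag $h$, covariance zero at all other positive lags, and

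$$\mathrm{Var}\,S_j=\mathrm{Var}\,S_{j+h}=1+3\Delta-\Delta c_{jj}/2\qquad(j\le h).$$

For odd $n$ put $\mathrm{Var}\,S_n=1+3\Delta$ and $X_n=S_n$. The vector $S$ exists by diagonal dominance. For $j\le h$ set

$$X_j=S_j+\sqrt{\Delta/2}\,\langle\xi_j,G_j\rangle,\qquad X_{j+h}=S_{j+h}+\sqrt{\Delta/2}\,\langle\xi_j,G_j'\rangle .$$

Given $\xi$, the vector $X$ is Gaussian, and the terms added to its two halves are independent. With high probability $\max_j|\xi_j|^2\le2$. All covariances within a half are then at most $\Delta$ in absolute value, so $d_\infty\le\Delta$.

Given $(g,g')$, the vector $X$ is also Gaussian, with covariances only at lags $0$ and $h$. For $j\le h$,

$$\Sigma_{jj}=1+3\Delta+\frac\Delta2\sum_i\psi_i^2(j/n)\Big(\frac{|g_i|^2}k-1\Big),\qquad \Sigma_{j,j+h}=\Delta+\frac\Delta2\sum_i\psi_i^2(j/n)\frac{\langle g_i,g_i'\rangle}k .$$

The formula for $\Sigma_{j+h,j+h}$ is the first one with $g_i'$ in place of $g_i$. By Bernstein's inequality, all random coefficients here are $O(r_n)$ with high probability. Since $r_nL^s\to0$, conditions (S) and (LS) hold.

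The variables $\langle g_i,g_i'\rangle/|g_i|$ are independent standard normals. Hence $\max_i\langle g_i,g_i'\rangle/k\ge\sqrt{\log L/k}\gtrsim r_n$ with high probability. Both mixtures equal the law of $X$, so (R) applies.

**Proof of (iv).** Take $k=6$ and

$$L=\lceil\lambda^{25}\rceil,\qquad \ell=\lceil\lambda^{10}\rceil,\qquad r=\lambda^{-4},\qquad\tau=\lambda^{-1/2}.$$

Let $\delta$ be a negative power of $\lambda$ with $\delta\lambda(L^{2s}+\ell^a)\to0$. Let $\xi_i\sim N(0,I_6)$ and $\zeta_j=\ell^{-1/2}\sum_{i=j}^{j+\ell-1}\xi_i$.

Let $S$ be centered Gaussian with tridiagonal covariance, $\mathrm{Var}\,S_j=3\Delta$ and $\mathrm{Cov}(S_j,S_{j+1})=\Delta+\delta c_{j,j+1}r^2/2$. With standard white noise $\varepsilon$, put

$$X_j=\varepsilon_j+S_j+(-1)^j\sqrt\delta\,\langle\zeta_j,G_j\rangle. \tag{3.2}$$

*Step 1: the alternative.* Given $g$, the last term contributes $(-1)^h\delta(1-h/\ell)_+\langle G_j,G_{j+h}\rangle$ to $\Sigma_{j,j+h}$. With high probability $\max_i|g_i|^2\le\lambda$. The choice of $\delta$ then yields (S), (LS) and the required decay, and (N) is clear.

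Since $Lr^6\to\infty$, with high probability some $|g_i|^2\le r^2/4$. Where the corresponding $\psi_i$ equals one, $\Sigma_{j,j+1}\ge\Delta+\delta r^2/4$.

*Step 2: moving $\zeta$ away from the origin.* Divide the indices into consecutive blocks $B$ of length $\ell$. Assign coordinates 1–3 to odd blocks and coordinates 4–6 to even blocks. Let $\chi_B\sim N(0,I_3)$ consist of the assigned coordinates of $\ell^{-1/2}\sum_{i\in B}\xi_i$. Let $\xi^\perp$ be the component of $\xi$ orthogonal to all $\chi_B$. It is independent of $\chi=(\chi_B)$.

Each window $\{j,\dots,j+\ell-1\}$ meets at most two adjacent blocks. One of them, $B$, contains a fraction $f_j\ge1/2$ of it. The coordinates of $\zeta_j$ assigned to $B$ equal $f_j\chi_B$ plus a function of $\xi^\perp$.

Thus $|\zeta_j|\ge r$ for all $j$, provided each $\chi_B$ avoids a union of at most $2\ell$ balls of radius $2r$ determined by $\xi^\perp$. This union has volume $O(\lambda^{-2})<\tau^3$. Hence a set of shifts $z\in[0,\tau)^3$ of positive measure gives a lattice $z+\tau\mathbb Z^3$ that avoids it.

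Choose such a shift uniformly, and draw $\tilde\chi_B$ from that lattice with weights proportional to the standard normal density. Do this independently over blocks, given $\xi^\perp$. Define $\tilde\xi$, $\tilde\zeta$ and $\tilde X$ by substituting $\tilde\chi$ for $\chi$.

With high probability $\max|\tilde\chi_B|\lesssim\lambda$, $\max|\tilde\xi_i|\lesssim\sqrt\lambda$ and $\max|\tilde\zeta_j|\lesssim\lambda$. Then $|\tilde\zeta_{j+1}-\tilde\zeta_j|\lesssim\sqrt{\lambda/\ell}=o(r)$, so $\langle\tilde\zeta_j,\tilde\zeta_{j+1}\rangle\ge r^2/2$. Given $\tilde\zeta$, the vector $\tilde X$ is Gaussian with

$$\Sigma_{j,j+1}=\Delta-\delta c_{j,j+1}\big(\langle\tilde\zeta_j,\tilde\zeta_{j+1}\rangle-r^2/2\big)\in[0,\Delta].$$

Its other off-diagonal entries are $O(\delta\lambda^2)=o(1)$. It therefore lies in the null.

*Step 3: total variation.* Condition on $g$, $S$, $\xi^\perp$ and the shifts, with $\max_i|g_i|^2\le\lambda$. Up to a constant vector, (3.2) equals $\varepsilon+\Gamma\chi$ for a matrix $\Gamma$ with squared operator norm at most $\delta\lambda\ell\le1$. We may therefore write $\varepsilon=\Gamma\chi'+\varepsilon'$, with $\chi'$ standard normal and $\varepsilon'$ independent of it. It suffices to compare $\chi+\chi'$ with $\tilde\chi+\chi'$.

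Let $p_v$ be the $N(0,v)$ density. The coordinates of $\tilde\chi+\chi'$ are independent, with densities of the form

$$p_2(x)\,\frac{\sum_yp_{1/2}(y-x/2)}{\sum_yp_1(y)},$$

where $y$ runs through a shift of $\tau\mathbb Z$. By Poisson summation both sums equal $\tau^{-1}(1+O(e^{-\pi^2/\tau^2}))$, uniformly in $x$ and the shift. The total variation distance is thus $O(n^{1-\pi^2})$, and (R) applies. ∎

### 3.3 Proof of Theorem 2.3

**Proof of (i).** If $\mathbb P(\mathcal M(I))\le\alpha$ there is nothing to prove. Otherwise Theorem 4.1 with $b=1+D_\infty$ gives

$$\mathbb P(Q>1+D_\infty+\eta)\le\bar\Phi(x_m)\le\alpha .$$

**Proof of (ii).** Let $m=m(\alpha)$, so that $m\ge2$. By Lemma 3.1 below, $Q-1-D_\infty$ and $C_2,\dots,C_d$ are $O_{\mathbb P}(n^{-1/2})$, uniformly over $\mathcal A_2(\rho_n)$. If $\rho_nn^{1/(2d)}\to\infty$, then $n^{-1/2}=o(\eta^d)$. So $\mathcal M(I)$ holds and $\hat D>\Delta$ with high probability.

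Conversely, suppose that $n\rho_n^{4m-2}$ is bounded along a subsequence. Since $\bar\Phi(x_{m-1})>\alpha$, we can pick $z>x_{m-1}$ with $\bar\Phi(z)>\alpha$. Let $w=k+z\sqrt{2k}$ and $g\sim N(0,I_k)$. Fix $k$ so large that Lemma 3.2(a) applies and that, by the central limit theorem,

$$E=\{w+1\le|g|^2\le2k\}\quad\text{satisfies}\quad\mathbb P(E)>\alpha .$$

Let $V_j\in\mathbb R^k$ be rotation invariant, with $|V_j|^2$ distributed as in that lemma. With $\delta=\rho_n$ put

$$X_j=\sqrt{1+\Delta-\delta w}\;\varepsilon_j+\sqrt\delta\,\langle V_j,g\rangle .$$

Given $V$, this vector is Gaussian, satisfies (N), and has all variances at most $1+\Delta$. So $D_\infty\le\Delta$, and a level $\alpha$ test rejects with unconditional probability at most $\alpha$.

Given $g\in E$, the $X_j$ are independent. Compare their law with $N(0,\Sigma_g)$, where

$$\Sigma_g=\big(1+\Delta+\delta(|g|^2-w)\big)I_n\in\mathcal A_2(\rho_n).$$

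By Lemma 3.3 with $p=2m-2$, the $\chi^2$-divergence per coordinate is $O(\delta^{4m-2})=O(1/n)$. The divergence of the product laws is therefore bounded. By the Cauchy–Schwarz inequality,

$$\mathbb P(\text{accept}\mid g)\lesssim\mathbb P_{\Sigma_g}(\text{accept})^{1/2}\qquad(g\in E).$$

If the tests detected $\mathcal A_2(\rho_n)$, the unconditional rejection probability would be at least $\mathbb P(E)-o(1)>\alpha$. This is a contradiction. ∎

**Lemma 3.1.** *Under (S) and (N), the statistics in (2.1) satisfy $\|\hat\nu_l-\nu_l\|_2\le(2M)^l\sqrt{M/N}$ and*

$$|C_k|\le\max_{j\in I}|\Sigma_{jj}-Q|^k+(1+Q)^k\max_{l\le k}|\hat\nu_l-\nu_l| .$$

*Proof.* Since $(4l-1)!!\le4^l((2l-1)!!)^2$, each $X_j^{2l}/(2l-1)!!$ has standard deviation at most $(2M)^l$. All $\Sigma_{jj}\ge1$, so the correlation matrix has absolute row sums at most $M$. The first bound follows from (P3). The second follows from

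$$C_k=\frac1N\sum_{j\in I}(\Sigma_{jj}-Q)^k+\sum_{l=0}^k\binom kl(\hat\nu_l-\nu_l)(-Q)^{k-l}. \qquad∎$$

**Lemma 3.2.** *(a) Let $m\ge2$ and $z>x_{m-1}$. For all large $k$ there is a law on $[0,k+z\sqrt{2k}]$ with the same first $2m-2$ moments as $\chi_k^2$.*

*(b) For all $k$ and $m$ there is a law on $[0,k+4m+2\sqrt{2m(k+2m)}]$ with the same first $2m-1$ moments as $\chi_k^2$.*

*Proof.* The Jacobi matrix of the orthogonal (Laguerre) polynomials of $\chi_k^2$ has diagonal entries $k+4i$ for $i\ge0$, and off-diagonal entries $\sqrt{2i(k+2i-2)}$ for $i\ge1$. Let $J$ be its leading $m\times m$ block. Then $(J^l)_{11}=\mathbb E(\chi_k^2)^l$ for $l\le2m-1$, and the eigenvalues of $J$ are positive. The spectral measure of $J$ at the first basis vector proves (b), by bounding row sums.

For $l\le2m-2$, the entry $(J^l)_{11}$ does not involve $J_{mm}$, so we may change $J_{mm}$ freely. As $k\to\infty$, the matrix $\tilde J=(J-kI_m)/\sqrt{2k}$ converges to the Hermite Jacobi matrix. The largest eigenvalue of its leading $(m-1)\times(m-1)$ block tends to $x_{m-1}<z$.

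The determinant of $zI_m-\tilde J$ is affine in $\tilde J_{mm}$, with slope tending to $-H_{m-1}(z)\ne0$. A bounded choice of that entry therefore makes $z$ an eigenvalue. By interlacing it is the largest one. All eigenvalues of the modified $\tilde J$ stay bounded, so those of the modified $J$ are positive for large $k$. Its spectral measure proves (a). ∎

**Lemma 3.3.** *Let $V\in\mathbb R^k$ be rotation invariant with $|V|^2\le w$, and suppose that $|V|^2$ has the same first $p$ moments as $\chi_k^2$. For $\sigma\ge1$ and $u\in\mathbb R^k$ with $|u|\le1$, the $\chi^2$-divergence of the law of $\sigma Z+\langle V,u\rangle$ from $N(0,\sigma^2+|u|^2)$ is at most $3e^{w/2}|u|^{4p+4}$.*

*Proof.* Assume $u\ne0$. The variable $Y=\langle V,u\rangle/|u|$ has standard normal moments up to order $2p+1$. Put $\theta=|u|^2/(\sigma^2+|u|^2)\le1/2$. Since $\mathbb EH_l(\sqrt{1-\theta}Z+\sqrt\theta Y)=\theta^{l/2}\mathbb EH_l(Y)$, Parseval's identity shows that the divergence equals

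$$\sum_{l\ge2p+2}\theta^l\,(\mathbb EH_l(Y))^2/l!\,.$$

Now apply Cramér's bound $|H_l(y)|\le1.09\sqrt{l!}\,e^{y^2/4}$ and $\theta\le|u|^2$. ∎

### 3.4 Proof of Theorem 2.4

**Proof of (i), level.** We may assume $\mathbb P(\mathcal C')>\alpha$. Let $b=1+D_\infty$, and for $t\in\{1/n,\dots,1\}$ put

$$U(t)=\frac{Q(t)-b-\eta}{\|Q(t)-b-\eta\|_2}.$$

The denominator is at least $\eta$, because $\mathbb EQ(t)\le b$. By Theorem 4.1,

$$\mathbb P(U(t)>-c_1/x_m)\le\bar\Phi(x_m-1).$$

By (P1), $\|Q(t)-\Pi Q(t)\|_2\lesssim\eta m^{-4}$. On each of the $L$ pieces, the unit vectors $U(t)$ therefore lie within $O(m^{-4})$ of a subspace of $L^2$ of dimension at most $\lceil s\rceil+1$. This subspace is spanned by the constants and the values of $Q$ at the interpolation nodes.

A volume argument gives a set $\mathcal T$ of at most $Lm^{O(1)}$ grid points such that each $t$ has some $t'\in\mathcal T$ with $\|U(t)-U(t')\|_2\lesssim m^{-4}$. If $U(t)>0$, then either $U(t')>-c_1/x_m$ or $U(t)-U(t')>c_1/x_m$. By (P2), for some $c'>0$,

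$$\mathbb P(\tilde D>D_\infty)\le Lm^{O(1)}\bar\Phi(x_m-1)+ne^{2-c'm^{7/2}}.$$

The second term tends to zero. Since $x_m^2/2=(2+o(1))m$, the logarithm of the first is

$$\Big(\frac cs-\frac1{\sqrt{2s}}+o(1)\Big)\sqrt\lambda\to-\infty .$$

These bounds do not depend on $\Sigma$, which proves the level statement.

**Proof of (i), power.** Apply Lemma 3.1, (P2) with $p=2\lambda$, and a union bound. Because $d=O(\sqrt\lambda)$ and $N=n^{1-o(1)}$, with high probability

$$\max_{l\le d}|\hat\nu_l-\nu_l|\le e\,(4M\lambda)^d\sqrt{M/N}=n^{-1/2+o(1)}$$

in all windows. By (LS), all differences $|\Sigma_{jj}-Q(t)|$ with $j\in I(t)$, and all differences $|\gamma(0,t)-Q(t)|$, are then at most $\omega=\exp(-c''\lambda^{2/3})$ for some $c''>0$. Consequently $|C_k|\le\omega^k+n^{-1/2+o(1)}$.

Now $\log(1/\kappa)=O(\sqrt\lambda\log\lambda)$, so $\omega=o(\kappa\eta)$. Also $\kappa\eta^d=n^{-c/\sqrt{2s}+o(1)}$, and $c/\sqrt{2s}<1/2$. Thus all the events $\mathcal M(I(t))$ hold.

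The interpolation operator is bounded in sup norm and reproduces polynomials of degree less than $\lceil s\rceil$. Hence $|Q-\Pi Q|\lesssim\omega+L^{-s}=o(\eta m^{-4})$. So $\mathcal C'$ holds, and $\tilde D\ge D_\infty-\omega-\eta>\Delta$.

**Proof of (ii).** Take $m$ from (2.3), choose $c'\in(\sqrt{s/2},c)$, and put

$$\delta=\rho_n,\qquad k=\lceil m^{3/2}\rceil,\qquad L=\lceil e^{c'\sqrt\lambda/s}\rceil,\qquad w=k+4m+2\sqrt{2m(k+2m)} .$$

Let $V_j$ be rotation invariant with $|V_j|^2$ distributed as in Lemma 3.2(b). Set

$$X_j=\sqrt{1+\Delta-\delta wc_{jj}}\;\varepsilon_j+\sqrt\delta\,\langle V_j,G_j\rangle .$$

Given $V$, this vector is Gaussian and satisfies (N) and $D_\infty\le\Delta$. Let $\Sigma_g$ be the diagonal matrix with entries

$$1+\Delta+\delta\sum_i\psi_i^2(j/n)\,(|g_i|^2-w).$$

We have $(w+1-k)/\sqrt{2k}=(2+o(1))\sqrt m$ and $m=o(k)$. The moderate deviation theorem for sums of independent variables with exponential moments gives

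$$\mathbb P(\chi_k^2\ge w+1)=e^{-(2+o(1))m}.$$

Since $c'/s>1/\sqrt{2s}$ and $Le^{-k/7}\to0$, with high probability $w+1\le\max_i|g_i|^2\le2k$. As $\delta kL^s\to0$, we then have $\Sigma_g\in\mathcal A_3(\rho_n)$.

Given such a $g$, the $X_j$ are independent. Lemma 3.3 with $p=2m-1$ bounds the divergence of each from the corresponding marginal of $N(0,\Sigma_g)$ by

$$3e^{w/2}(2k\delta)^{4m}=n^{-c\sqrt{2/s}+o(1)}=o(1/n).$$

The total variation distance is therefore $o(1)$, and (R) completes the proof. ∎

## 4 Quantiles of the Sample Variance for Arbitrarily Correlated Gaussian Data

Let $(X_j)_{j\in I}$ be any centered Gaussian vector of length $N$ whose variances are at most $b$. We use the notation of (2.1) and (2.2). The next result says that if the first few empirical moments look normal with non-negligible probability, then a specific quantile of $Q$ cannot be much larger than $b$.

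**Theorem 4.1.** *There are universal constants $c_0,c_1\in(0,1)$ such that, for all $m\ge2$ and $\eta>0$, the inequality $\mathbb P(\mathcal M(I))\ge\alpha$ implies*

$$\mathbb P(Q>b+\eta)\le\bar\Phi(x_m) \tag{4.1}$$

*and*

$$\mathbb P\Big(Q-b-\eta>-\frac{c_1}{x_m}\|Q-b-\eta\|_2\Big)\le\bar\Phi(x_m-1). \tag{4.2}$$

*Proof.* The case $Q\equiv0$ is trivial. Otherwise $Q$ is a nonzero positive semidefinite quadratic form in a standard Gaussian vector $g$. Ehrhard's (1983) inequality states that $A\mapsto\Phi^{-1}(\mathbb P(g\in A))$ is concave under Minkowski averages of convex sets. Hence $t\mapsto\Phi^{-1}(\mathbb P(Q\le t))$ is concave on $(0,\infty)$. Its inverse $T:\mathbb R\to(0,\infty)$ is increasing and convex, and $Q$ has the law of $T(Z)$.

Inequality (4.1) is equivalent to $T(x_m)\le b+\eta$. Suppose that this fails. Put $\mu=T(0)$ and $u=T(x_m)-\mu$. By Jensen's inequality $\mu\le\mathbb EQ\le b$, so $u>\eta$.

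Let $y_1<\dots<y_m=x_m$ be the zeros of $H_m$, and define

$$p(x)=\prod_{i<m}(x-T(y_i)),\qquad f(x)=(x-b)\,p(x)^2 .$$

The polynomial $f$ is monic of degree $d$, and it is nonpositive on $[0,b]$. All its roots lie within distance $u$ of $\mu$. Indeed, $\mu\le b\le\mu+u$, all $|y_i|\le x_m$, and convexity gives $T(-x_m)\ge\mu-u$.

*Step 1: an upper bound for $\mathbb Ef(Q)$.* Let $\hat\nu[\cdot]$ be the linear functional on polynomials that sends $x^l$ to $\hat\nu_l$. By unbiasedness,

$$\mathbb E\hat\nu[f]=\frac1N\sum_{j\in I}f(\Sigma_{jj})\le0 .$$

Taylor expansion of $f$ at $Q$, together with $C_0=1$ and $C_1=0$, gives

$$\hat\nu[f]=f(Q)+\sum_{k=2}^d\frac{f^{(k)}(Q)}{k!}\,C_k .$$

Put $B=(9K_0d/\alpha)^2$. We have $\mathbb P(|Q-\mu|\le u)\ge\mathbb P(|Z|\le1)>1/2$. So (P1) gives $\big\||Q-\mu|+u\big\|_{2d}\le Bu$. By the location of the roots,

$$\|f^{(k)}(Q)/k!\|_2\le\binom dk(Bu)^{d-k}.$$

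Each $C_k$ is a polynomial of degree at most $2k$ in $g$. The hypothesis and (P1) give $\|C_k\|_2\le B^k\kappa\eta^k$. By the Cauchy–Schwarz inequality and $\eta<u$,

$$\mathbb Ef(Q)\le(2B)^d\kappa\,\eta\,u^{d-1}=(162K_0^2c_0^2)^d\,\eta\,u^{d-1}. \tag{4.3}$$

*Step 2: a lower bound for $\mathbb Ef(Q)$.* By Lemma 4.2 below,

$$\mathbb Ef(Q)\ge(T(x_m)-b)\,\mathbb Ep(Q)^2\ge\eta\,\mathbb Ep(Q)^2 .$$

For $z\ge2x_m$, convexity gives $T(z)-T(y_i)\ge T(2x_m)-T(x_m)\ge u$. Therefore

$$\mathbb Ef(Q)\ge\bar\Phi(2x_m)\,\eta\,u^{d-1}. \tag{4.4}$$

Since $x_m\le2\sqrt d$, we have $\bar\Phi(2x_m)\ge e^{-Cd}$ for a universal $C$. For $c_0$ small enough, (4.3) and (4.4) contradict each other. This proves (4.1).

*Step 3: proof of (4.2).* Let $v=b+\eta-\mu>0$. For $0\le z\le1$ we now know that $\mu\le T(z)\le b+\eta$. So $\mathbb P(|Q-b-\eta|\le v)\ge1/3$. By (P1), $\|Q-b-\eta\|_2\le v/c_1$ with $c_1=(12K_0)^{-2}$. By convexity,

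$$T(x_m-1)\le\frac{\mu}{x_m}+\Big(1-\frac1{x_m}\Big)T(x_m)\le b+\eta-\frac v{x_m}.$$

Together these two bounds give (4.2). ∎

**Lemma 4.2.** *Let $T$ be increasing and convex, with all moments of $T(Z)$ finite. If $y_1<\dots<y_m$ are the zeros of $H_m$, then*

$$\mathbb E\Big[(T(Z)-T(y_m))\prod_{i<m}(T(Z)-T(y_i))^2\Big]\ge0 .$$

For $m=1$ this is Jensen's inequality.

*Proof.* Let

$$h(z)=(z-y_m)\prod_{i<m}(z-y_i)^2=H_m(z)\prod_{i<m}(z-y_i).$$

By orthogonality, $\mathbb Eh(Z)=0$. Also $h\le0$ to the left of $y_m$ and $h\ge0$ to its right.

The expectation in the lemma equals $\mathbb E[h(Z)w(Z)]$, where $w$ is a product of difference quotients $(T(z)-T(y_i))/(z-y_i)$. Each quotient is nonnegative and nondecreasing in $z$, and hence so is $w$. With $w_0=w(y_m+)$ we get $h(z)(w(z)-w_0)\ge0$ almost everywhere. Taking expectations gives $\mathbb E[h(Z)w(Z)]\ge w_0\,\mathbb Eh(Z)=0$. ∎
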